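\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Noise recovery for L\'evy-driven CARMA processes by projection of an
Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{FF} proved that the rescaled innovations of a high-frequency sampled
continuous-time autoregressive moving average (CARMA) process recover the driving
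L\'evy process in $L^2$ exactly when the model is invertible. We give a short proof of
this theorem. It projects an Ornstein-Uhlenbeck process with the same driving noise
onto the sampled past, and it needs no asymptotics for the moving average polynomial or
the innovation variance of the sampled sequence. The argument also gives the order of
the error and identifies all causal square-integrable kernels for which recovery holds.
\end{abstract}

\noindent\emph{AMS Subject Classification 2020:} Primary: 60G10, 60G51. Secondary:
60G25, 62M10.

\medskip
\noindent\emph{Keywords:} CARMA process, high-frequency data, innovations, L\'evy
process, noise recovery, Ornstein-Uhlenbeck process.

\section{Introduction}

Data recorded at high frequency, as in finance and turbulence, are often described by a
continuous-time moving average (CMA) process
\[
Y_t=\int_{-\infty}^t g(t-s)\,dL_s,\quad t\in\R .
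\]
The kernel $g$ fixes the correlations, and the L\'evy process $L$ accounts for jumps and
tail behaviour. Kernels with a rational Laplace transform give the CARMA processes,
which go back to \cite{Doob} in the Gaussian case and to \cite{Br01} for L\'evy noise.
Since $L$ is not observed, one would like to reconstruct it from the values of $Y$ on a
grid of small mesh $\Delta$.

\citet[Theorem 3.2]{FF} showed that, for a finite-variance CARMA process, this can be
done without knowing the orders of the model. The partial sums of the rescaled one-step
prediction errors of the sampled sequence converge to $L$ in $L^2$ if and only if the
process is invertible. Their proof, the only one we know of, analyses the filter that
produces these errors. It starts from the asymptotic spectral factorisation of
\cite{BFK13}, locates the zeroes of the Taylor coefficients of
$\sinh z/(\cosh z-1+x)$ by induction, invokes a product identity for those zeroes, and
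builds an integrable majorant from estimates on six frequency intervals. \cite{Kevei}
later connected the zeroes with Eulerian polynomials, which bears on one of these steps.

In this paper we prove the theorem without any of them. Let $U$ be the
Ornstein-Uhlenbeck process $dU_t=-U_t\,dt+dL_t$. On the grid, $U$ is an AR(1) sequence
whose noise is almost the increment of $L$. Its projection onto the sampled past of $Y$
obeys the \emph{same} AR(1) recursion, now driven by a constant multiple of the
prediction error of $Y$. So the prediction errors recover $L$ as soon as the single
random variable $U_0$ is close to the sampled past. To check this we may use any filter
we like, and difference quotients suffice. In the non-invertible case, an
Ornstein-Uhlenbeck process with another parameter is orthogonal to the whole past of
$Y$, which rules out recovery.

The paper is organised as follows. Section~\ref{sec:prelim} introduces the model and
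recalls a textbook property of ARMA sequences. Section~\ref{sec:recovery} states the
recovery theorem, relates the method to earlier work and gives an example.
Section~\ref{sec:general} contains two by-products, a rate of convergence and an
extension to general kernels. The proof of Theorem~\ref{thm:main} and the auxiliary
results are in the appendix, which does not depend on Section~\ref{sec:general}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Second-order CARMA processes}

Let $L=\{L_t\}_{t\in\R}$ be a L\'evy process with $L_0=0$, $\E L_1=0$ and $\E L_1^2=1$,
and write $\|X\|:=(\E|X|^2)^{1/2}$. We use $L$ only through the isometry
\begin{equation}\label{isometry}
\E\Big[\int_\R f_1(s)\,dL_s\int_\R f_2(s)\,dL_s\Big]=\int_\R f_1(s)f_2(s)\,ds,
\quad f_1,f_2\in L^2(\R).
\end{equation}
Fix integers $0\le q<p$, a constant $\sigma>0$ and two polynomials
\[
a(z)=\prod_{j=1}^p(z-\lambda_j)\quad\text{and}\quad b(z)=\prod_{j=1}^q(z+\mu_j)
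\]
with real coefficients and no common zero. The standing hypothesis is that of \cite{FF}.

\begin{Assumption}\label{ass}
{\rm (i)} $\Re(\lambda_j)<0$ for $j=1,\dots,p$;\quad
{\rm (ii)} $\Re(\mu_j)\neq0$ for $j=1,\dots,q$.
\end{Assumption}

The CARMA$(p,q)$ process, that is, the stationary solution of the formal equation
$a(D)Y_t=\sigma b(D)DL_t$, is then (see \citealp[Theorem 3.3]{BL})
\begin{equation}\label{CMA}
Y_t=\int_{-\infty}^t g(t-s)\,dL_s,\quad t\in\R,
\end{equation}
where the real kernel $g\in L^1(\R)\cap L^2(\R)$ vanishes on $(-\infty,0]$ and has the
Laplace transform
\begin{equation}\label{laplace}
G(z):=\int_0^\infty e^{-zs}g(s)\,ds=\sigma\frac{b(z)}{a(z)},\quad \Re(z)\ge0 .
\end{equation}
The reader may take Eqs.~\eqref{CMA}-\eqref{laplace} as the definition of $Y$. Multiple
zeroes are allowed.

\subsection{Properties of the sampled sequence}

For $\Delta>0$ put $Y_n^\Delta:=Y_{n\Delta}$, and let $B$ be the backshift operator. The
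noise $Z^\Delta$ in the recovery theorem is defined by the minimum-phase ARMA
representation of this sequence (cf.\ \citealp[Lemma 2.1]{BL}; \citealp{BFK12}),
\begin{equation}\label{ARMA}
\Phi_\Delta(B)Y_n^\Delta=\Theta_\Delta(B)Z_n^\Delta,\quad n\in\Z,\qquad
\{Z_n^\Delta\}\sim{\rm WN}(0,\sigma_\Delta^2),\quad\sigma_\Delta>0 .
\end{equation}
Here $\Phi_\Delta(z)=\prod_{j=1}^p(1-e^{\lambda_j\Delta}z)$, and $\Theta_\Delta$ is a
real polynomial of degree less than $p$ with $\Theta_\Delta(0)=1$ and no zero in the
open unit disc.

Let $H_n^\Delta$ be the closed real linear span of $\{Y_k^\Delta:k\le n\}$ and
$P_n^\Delta$ the orthogonal projection onto it. All we need from Eq.~\eqref{ARMA} is the
following standard fact (cf.\ \citealp[Sections 3.1 and 4.4]{BD}). We include the proof
to show that zeroes of $\Theta_\Delta$ on the unit circle need not be excluded.

\begin{prop}\label{prop:wold}
For every $\Delta>0$ we have $Z_n^\Delta=Y_n^\Delta-P_{n-1}^\Delta Y_n^\Delta$, so that
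$Z_n^\Delta$ spans $H_n^\Delta\ominus H_{n-1}^\Delta$. Moreover,
\begin{equation}\label{wold}
Y_n^\Delta=\sum_{j=0}^\infty\psi_j^\Delta Z_{n-j}^\Delta,\quad\text{where}\quad
\psi^\Delta(r):=\sum_{j=0}^\infty\psi_j^\Delta r^j>0\quad\text{for }0\le r<1 .
\end{equation}
\end{prop}

\begin{proof}
As $\Phi_\Delta$ has no zero in the closed unit disc, the expansion holds with
$\psi^\Delta=\Theta_\Delta/\Phi_\Delta$. This function is real and zero-free on $[0,1)$
and equals $1$ at the origin, so it is positive there. The expansion shows that
$Z_n^\Delta\perp H_{n-1}^\Delta$, and since $\psi_0^\Delta=1$ it remains to see that
$Z_n^\Delta\in H_n^\Delta$ for all $n$. For $0<\rho<1$,
\[
\frac{\Theta_\Delta(B)}{\Theta_\Delta(\rho B)}Z_n^\Delta
=\frac{\Phi_\Delta(B)}{\Theta_\Delta(\rho B)}Y_n^\Delta\in H_n^\Delta .
\]
On the unit circle, $\Theta_\Delta(z)/\Theta_\Delta(\rho z)\to1$ almost everywhere as
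$\rho\uparrow1$. The ratio is bounded by $2^{p-1}$, because
$|1-\zeta|\le2|1-\rho\zeta|$ for $|\zeta|\le1$. By Parseval's identity the left-hand
side tends to $Z_n^\Delta$ in $L^2$.
\end{proof}

The shift $\int f(s)\,dL_s\mapsto\int f(s-\Delta)\,dL_s$ is unitary on the space of all
integrals with $f\in L^2(\R)$. It advances every CMA process driven by $L$ by the time
$\Delta$, and hence maps $H_n^\Delta$ onto $H_{n+1}^\Delta$ and $Z_n^\Delta$ to
$Z_{n+1}^\Delta$. This is what ``by stationarity'' refers to below.

\section{Noise recovery}\label{sec:recovery}

We rescale the noise so that it has the variance $\Delta$ of an increment of $L$, and
form its partial sums:
\begin{equation}\label{sums}
\bar L_n^\Delta:=\frac{\sqrt\Delta}{\sigma_\Delta}Z_n^\Delta,\qquad
S_t^\Delta:=\sum_{k=1}^{\lfloor t/\Delta\rfloor}\bar L_k^\Delta,\quad t>0 .
\end{equation}
To compare $S^\Delta$ with $L$ we use the Ornstein-Uhlenbeck processes
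\[
U_t^z:=\int_{-\infty}^te^{-z(t-s)}\,dL_s,\quad \Re(z)>0 .
\]
By Eq.~\eqref{isometry}, a single value of $G$ determines the covariances of $U_t^z$
with the whole past of $Y$:
\begin{equation}\label{key}
\E[U_t^zY_u]=e^{-z(t-u)}G(z),\quad u\le t .
\end{equation}
We write $U:=U^1$ and denote the distance of $U_0$ from the sampled past by
\begin{equation}\label{eps}
\eps_\Delta:=\|U_0-P_0^\Delta U_0\| .
\end{equation}

The tools we combine have all appeared before. \cite{BDY} and \cite{BS} recover $L$ from
a CARMA model with given coefficients, and the latter authors replace derivatives by
difference quotients. Here such quotients serve only to bound $\eps_\Delta$. For a
continuously observed process with a gamma kernel, \citet[Examples 2 and 3]{Sauri}
passes to an Ornstein-Uhlenbeck process, by an identity of \cite{BBV}, and obtains $L$
from the Langevin equation. Our recursion for the projection of $U$ is a scalar
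steady-state Kalman filter in innovations form \citep{Kalman,Kailath}. That a zero of
$G$ yields an exponential orthogonal to all right translates of $g$ is classical in the
theory of invariant subspaces \citep{Beurling,Lax}. Finally, like \cite{FF} we use
Plancherel's theorem and dominated convergence, but for an explicit filter in place of
$\Phi_\Delta(B)/\Theta_\Delta(B)$. What we add is the observation that $\eps_\Delta$
controls the recovery error (Lemma~\ref{lem:projection}), which makes this exchange of
filters possible.

\begin{defn}
The CARMA process $Y$ is called invertible if $\Re(\mu_j)>0$ for $j=1,\dots,q$, that is,
if all zeroes of $b$ lie in the open left half-plane.
\end{defn}

We can now state the theorem, which is proved in the appendix.

\begin{thm}[\citealp{FF}]\label{thm:main}
Let $Y$ be a finite-variance {\rm CARMA}$(p,q)$ process satisfying
Assumption~\ref{ass}. Then
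\begin{equation}\label{claim}
S_t^\Delta\overset{L^2}{\longrightarrow}L_t\quad\text{as }\Delta\downarrow0,
\quad\text{for every }t\in(0,\infty),
\end{equation}
if and only if $Y$ is invertible.
\end{thm}

\begin{rem}
\begin{itemize}
\item[(i)] In the non-invertible case the proof shows that convergence fails at each
single $t$. If $b(z)=0$ and $\Re(z)>0$, then
\begin{equation}\label{lower}
\|S_t^\Delta-L_t\|\ge\sqrt{2\Re(z)}\,\frac{|1-e^{-zt}|}{|z|}>0
\quad\text{for all }t,\Delta>0 .
\end{equation}
\item[(ii)] Like the original argument, ours applies to any centred process $L$ with
orthogonal increments, $L_0=0$ and $\E(L_t-L_s)^2=|t-s|$, since these properties give
Eq.~\eqref{isometry}.
\end{itemize}
\end{rem}

\begin{example}[CAR$(1)$ and CARMA$(2,1)$ processes]
For $a(z)=z+1$ and $b(z)=1$ we have $Y=\sigma U$ and $\eps_\Delta=0$. Here
$Z_n^\Delta=\sigma\int_{(n-1)\Delta}^{n\Delta}e^{-(n\Delta-s)}\,dL_s$, and
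\eqref{claim} holds because the integrand is uniformly close to one. The proof treats
every invertible model as a perturbation of this case.

Now let $a$ have two distinct negative zeroes and let $b(z)=z-\beta$ with $\beta>0$. By
Eq.~\eqref{lower}, the mean squared error is at least $2(1-e^{-\beta t})^2/\beta$ for
every $\Delta$. \citet[Example 3.4]{FF} found its limit as $\Delta\downarrow0$ to be
$4(e^{-\beta t}+\beta t-1)/\beta$. Both expressions are $2\beta t^2+O(t^3)$, so the
bound is sharp for small $t$.
\end{example}

\section{Rate of convergence and general kernels}\label{sec:general}

Lemma~\ref{lem:projection} is an inequality for fixed $\Delta$, and it makes no use of
the rational form of $G$. Each of these two features leads to a further result.

\begin{cor}\label{cor:rate}
For an invertible CARMA process satisfying Assumption~\ref{ass} there is a constant $K$
such that
\[
t-\lfloor t/\Delta\rfloor\Delta\;\le\;\E(S_t^\Delta-L_t)^2\;\le\;K(1+t)^2\Delta,
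\quad t>0,\ 0<\Delta\le1 .
\]
In particular, $\sup_{0<t\le1}\E(S_t^\Delta-L_t)^2$ is of exact order $\Delta$.
\end{cor}

\begin{proof}
We have $G(1)>0$ as in the proof of Theorem~\ref{thm:main}, so the upper bound follows
from Lemmata~\ref{lem:projection} and \ref{lem:rate}. For the lower bound, put
$n=\lfloor t/\Delta\rfloor$ and note that $L_t-L_{n\Delta}$ is orthogonal to
$S_t^\Delta-L_{n\Delta}$.
\end{proof}

\citet[Remark 3.3(iv)]{FF} expected recovery to hold beyond the CARMA class. Let $g$ be
any non-zero real element of $L^2(\R)$ that vanishes on $(-\infty,0]$, with Laplace
transform $G$ on $\Re(z)>0$. Define $Y$ by Eq.~\eqref{CMA}, and put
$Z_n^\Delta:=Y_n^\Delta-P_{n-1}^\Delta Y_n^\Delta$ and $\sigma_\Delta:=\|Z_0^\Delta\|$.

\begin{prop}\label{prop:general}
In this setting $\sigma_\Delta>0$, and Proposition~\ref{prop:wold} remains true.
\end{prop}

\begin{proof}
An element of $\bigcap_nH_n^\Delta$ is an integral whose integrand vanishes on every
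half-line $(n\Delta,\infty)$, so it is zero. Hence $H_n^\Delta$ is the orthogonal sum of
the spaces $\R Z_k^\Delta$, $k\le n$. This gives $\sigma_\Delta>0$ and, by stationarity,
the expansion in Eq.~\eqref{wold} with $\psi_0^\Delta=1$ and square-summable
coefficients. For $0<r<1$, the non-zero element $X=\sum_{j\ge0}r^jZ_{-j}^\Delta$ of
$H_0^\Delta$ satisfies $\E[XY_{-k}^\Delta]=\sigma_\Delta^2r^k\psi^\Delta(r)$ for
$k\ge0$. These covariances cannot all vanish. Thus $\psi^\Delta$ is zero-free, and
therefore positive, on $[0,1)$.
\end{proof}

Eqs.~\eqref{sums}-\eqref{eps} now carry over unchanged. We call $g$ \emph{outer} if the
translates $g(\cdot-u)$, $u\ge0$, span a dense subspace of $L^2(0,\infty)$. By
\cite{Lax} this is equivalent to $G$ being an outer function on the right half-plane,
but we do not use that fact. The rounding step in the next proof is a familiar way of
approximating continuous-time predictors by sampled ones; for related convergence
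questions see \cite{Marcet} and \cite{Aalto}.

\begin{thm}\label{thm:general}
For a kernel $g$ as above, \eqref{claim} holds if and only if $g$ is outer and $G(1)>0$.
\end{thm}

\begin{proof}
Let $g$ be outer with $G(1)>0$. By Proposition~\ref{prop:general}, the proof of
Lemma~\ref{lem:projection} applies word for word, and we only need $\eps_\Delta\to0$.
Given $\delta>0$, there is a finite sum $\sum_k\alpha_kY_{-u_k}$ with $u_k\ge0$ within
distance $\delta$ of $U_0$. Replacing $u_k$ by $\lfloor u_k/\Delta\rfloor\Delta$ gives
an element of $H_0^\Delta$. Translation is continuous in $L^2(\R)$, so $Y$ is continuous
in mean square, and $\limsup_{\Delta\downarrow0}\eps_\Delta\le\delta$.

Conversely, \eqref{claim} places $L_t$ in the closed span of $\{Y_u:u\le t\}$. By
Eq.~\eqref{isometry}, $\mathbf 1_{(0,t)}$ then lies in the closed span of the right
translates of $g$ for every $t>0$, so $g$ is outer. In particular $G(1)\ne0$, since
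otherwise $e^{-s}$ would be orthogonal to all these translates. If $G(1)$ were negative,
the first part applied to $-g$ would give $-S_t^\Delta\to L_t$, contradicting
\eqref{claim}.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:main} and auxiliary results}

We first derive the theorem from Lemmata~\ref{lem:projection} and \ref{lem:approx}, and
then prove those.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y$ be invertible. The real monic polynomials $a$ and $b$ have no zero in
$[0,\infty)$, so $G(1)=\sigma b(1)/a(1)>0$. Lemma~\ref{lem:projection} therefore
applies, and its bound tends to zero by Lemma~\ref{lem:approx}. This proves
\eqref{claim}.

If $Y$ is not invertible, Assumption~\ref{ass}(ii) provides a zero $z$ of $b$ with
$\Re(z)>0$. By Eq.~\eqref{key}, $\E[U_t^zY_u]=0$ for all $u\le t$. Since
$S_t^\Delta\in H^\Delta_{\lfloor t/\Delta\rfloor}$, it follows that
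\[
\E[U_t^z(L_t-S_t^\Delta)]=\E[U_t^zL_t]=\frac{1-e^{-zt}}{z}\neq0
\]
for every $\Delta$. As $\|U_t^z\|^2=1/(2\Re(z))$, the Cauchy-Schwarz inequality gives
Eq.~\eqref{lower}, and \eqref{claim} fails.
\end{proof}

\begin{lem}\label{lem:projection}
If $G(1)>0$, then for all $t,\Delta>0$,
\[
\|S_t^\Delta-L_t\|\le2(2+t)\,\eps_\Delta+2\Delta\sqrt t+\sqrt\Delta .
\]
\end{lem}

\begin{proof}
Put $r:=e^{-\Delta}$ and $\hat U_k:=P_k^\Delta U_{k\Delta}$. The variable
\begin{equation}\label{AR}
U_{k\Delta}-rU_{(k-1)\Delta}=\int_{(k-1)\Delta}^{k\Delta}e^{-(k\Delta-s)}\,dL_s=:\xi_k
\end{equation}
is orthogonal to $H_{k-1}^\Delta$, so
$P_{k-1}^\Delta\hat U_k=P_{k-1}^\Delta U_{k\Delta}=r\hat U_{k-1}$. Thus
$\hat U_k-r\hat U_{k-1}$ lies in $H_k^\Delta\ominus H_{k-1}^\Delta$, and
Proposition~\ref{prop:wold} yields
\begin{equation}\label{ARhat}
\hat U_k-r\hat U_{k-1}=c\,\bar L_k^\Delta
\end{equation}
with a real number $c=c_\Delta$, which by stationarity does not depend on $k$. Iteration
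gives $\hat U_0=c\sum_{j\ge0}r^j\bar L_{-j}^\Delta$. By Eqs.~\eqref{key} and
\eqref{wold},
\[
G(1)=\E[U_0Y_0]=\E[\hat U_0Y_0]=c\,\sqrt\Delta\,\sigma_\Delta\,\psi^\Delta(r),
\]
and hence $c>0$.

Let $n:=\lfloor t/\Delta\rfloor$. By stationarity, the errors
$e_k:=U_{k\Delta}-\hat U_k$ all have norm $\eps_\Delta$. Subtracting Eq.~\eqref{ARhat}
from Eq.~\eqref{AR} and summing, we obtain
\[
\sum_{k=1}^n\xi_k-cS_t^\Delta=e_n-e_0+(1-r)\sum_{k=0}^{n-1}e_k .
\]
Since $n(1-r)\le n\Delta\le t$, the right-hand side has norm at most
$(2+t)\eps_\Delta$. The integrand in Eq.~\eqref{AR} differs from one by at most
$\Delta$, so $\|\sum_{k=1}^n\xi_k-L_{n\Delta}\|\le\Delta\sqrt t$. Together,
\[
\|cS_t^\Delta-L_{n\Delta}\|\le(2+t)\eps_\Delta+\Delta\sqrt t .
\]
To remove $c$, recall that $c>0$ and $\|S_t^\Delta\|=\sqrt{n\Delta}=\|L_{n\Delta}\|$.
Therefore
\[
\|S_t^\Delta-cS_t^\Delta\|=\big|\,\|L_{n\Delta}\|-\|cS_t^\Delta\|\,\big|
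\le\|cS_t^\Delta-L_{n\Delta}\| .
\]
The claim follows from the last two displays, the bound
$\|L_t-L_{n\Delta}\|\le\sqrt\Delta$ and the triangle inequality.
\end{proof}

\begin{lem}\label{lem:approx}
If the CARMA process $Y$ is invertible, then $\eps_\Delta\to0$ as $\Delta\downarrow0$.
\end{lem}

\begin{proof}
By invertibility, the rational function
\[
R(z):=\frac{1}{(1+z)G(z)}=\frac{a(z)}{\sigma(1+z)b(z)}
\]
has no pole in the half-plane $\Re(z)\ge0$. Neither has $G$. With $d:=p-q-1\ge0$, a
comparison of degrees gives a constant $C$ such that
\begin{equation}\label{degrees}
|R(z)|\le C(1+|z|)^{d},\qquad|G(z)|\le C(1+|z|)^{-d-1},\qquad\Re(z)\ge0 .
\end{equation}

Formally $U=R(D)Y$, which suggests replacing $D$ by $(1-B)/\Delta$. The map
$\zeta\mapsto(1-\zeta)/\Delta$ sends the closed unit disc into the above half-plane, so
$R((1-\zeta)/\Delta)=\sum_{j\ge0}\gamma_j\zeta^j$ for $|\zeta|\le1$, with real and
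absolutely summable coefficients. Hence $V:=\sum_{j\ge0}\gamma_jY_{-j\Delta}$ belongs to
$H_0^\Delta$. We have $V-U_0=\int f(-s)\,dL_s$, where
$f(s)=\sum_{j\ge0}\gamma_jg(s-j\Delta)-e^{-s}\mathbf 1_{(0,\infty)}(s)$ has the Fourier
transform
\[
\int_\R e^{-i\omega s}f(s)\,ds=\big[R(w_\Delta)-R(i\omega)\big]G(i\omega),\qquad
w_\Delta:=\frac{1-e^{-i\omega\Delta}}{\Delta}.
\]
By Eq.~\eqref{isometry} and Plancherel's theorem,
\begin{equation}\label{plancherel}
\eps_\Delta^2\le\|V-U_0\|^2
=\frac1{2\pi}\int_\R|R(w_\Delta)-R(i\omega)|^2\,|G(i\omega)|^2\,d\omega .
\end{equation}
The integrand tends to zero pointwise, because $w_\Delta\to i\omega$. Since
$\Re(w_\Delta)\ge0$ and $|w_\Delta|\le|\omega|$, Eq.~\eqref{degrees} bounds it by
$4C^4(1+|\omega|)^{-2}$. Dominated convergence finishes the proof.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The last lemma is needed only for
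Corollary~\ref{cor:rate}.

\begin{lem}\label{lem:rate}
If the CARMA process $Y$ is invertible, then
$\sup_{\Delta>0}\eps_\Delta^2/\Delta<\infty$.
\end{lem}

\begin{proof}
By the majorant just found, the range $|\omega|>1/\Delta$ contributes at most
$8C^4\Delta$ to the integral in Eq.~\eqref{plancherel}. For $|\omega|\le1/\Delta$ we
have $|w_\Delta-i\omega|\le\Delta\omega^2/2\le|\omega|/2$. The segment from $i\omega$ to
$w_\Delta$ thus lies in $\{z:\Re(z)\ge0,\ |\omega|/2\le|z|\le|\omega|\}$, where
$|R'(z)|\le C'(1+|\omega|)^{d-1}$ with a constant $C'$ depending only on $R$. Hence
$|R(w_\Delta)-R(i\omega)|\,|G(i\omega)|\le CC'\Delta/2$, and this range contributes at
most $(CC')^2\Delta/2$.
\end{proof}

\end{document}
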